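# Polynomial-time random global search for quadratic and cubic programs with a fixed robust constant

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust constant of a level set is the fraction of its convex hull that the set fills. We ask whether a lower bound $r$ on this constant, valid at every level, makes nonconvex polynomial programs tractable. For quadratic and cubic objectives on a well-bounded convex body given by a membership oracle, it does. For fixed $r$, a random search reaches relative error $\varepsilon$ in time polynomial in the dimension $n$ and in $\log(1/\varepsilon)$. For quadratics the dependence on $r$ is at most $\exp(O(r^{-2}\log(2/r)))$, and $\exp(\Omega(1/r))$ queries are necessary when $r$ is small and $n\ge 1/r$. The proof rests on a dimension-free bound for the barrier between two large parts of a level set. This bound fails for quartics, and in degree four or more our guarantee needs an additional hypothesis.

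**Keywords** Global optimization · Robust constant · Pure adaptive search · Nonconvex quadratic programming · Needle decomposition

## 1 Introduction

This paper concerns the problem

$$c^*=\min_{x\in X}f(x),\tag{1.1}$$

where $X\subset\mathbb R^n$ is a convex body and $f$ is a nonconstant polynomial of degree at most $D$, with $D\ge2$. The body is given by a membership oracle and by two concentric balls, one inside it and one containing it, whose radii have ratio $\Lambda$. An *$\varepsilon$-solution* is a point $x\in X$ with $f(x)-c^*\le\varepsilon(\max_Xf-c^*)$. Oracle calls, evaluations of $f$, real arithmetic operations and uniform random numbers have unit cost.

The problem is NP-hard already for a quadratic with one negative eigenvalue on a polytope [14]. Vavasis [17] gave an approximation scheme for a fixed number of negative eigenvalues, with cost polynomial in $1/\varepsilon$. Bernasconi et al. [2] obtained quasi-polynomial schemes for fixed degree, with the error measured on an enclosing $\ell_1$-ball.

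Pure adaptive search (PAS) draws each iterate uniformly from the current level set. For Lipschitz objectives it needs a number of iterations linear in $n$ [19], so the difficulty lies in the sampling. Markov chains overcome it for convex programs [16] and for uniformly small perturbations of convex functions [1]. They also sample star-shaped sets with a large kernel [7]. Vempala and Wibisono [18] treat nonconvex sets, given a Poincaré inequality, a volume growth condition and a warm start.

Peng, Wu and Zhu [15] introduced the robust constant as a measure of difficulty for random global search. Their convergence theorem assumes that the sampling densities remain "good", and it gives no complexity bound. A lower bound on the robust constant allows disconnected level sets, so the sampling results above do not apply. The global minimizer may lie in a component that stays negligibly small for most of the search.

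We ask whether the robust constant alone controls the cost of (1.1). Suppose it is at least $r$ at every level. We show that the cost is polynomial in $n$ and $\log(\Lambda/\varepsilon)$, times a factor which is

- $\exp(O(r^{-2}\log(2/r)))$ for quadratics;
- doubly exponential in a power of $1/r$ for cubics;
- a function of $r$, $D$ and $\kappa$ in any fixed degree, provided that later decrements of the level value never exceed $\kappa$ times earlier ones.

No bound on the number of negative eigenvalues or of local minima is needed, and no warm start. For quadratics we also show that exponential dependence on $1/r$ is unavoidable.

Several tools are borrowed. Localization comes from Lovász and Simonovits [11], in the form given by Klartag [10]. Its use for polynomial inequalities is due to [6, 13], among others. Our Markov chain is a version of diffusive nested sampling [3], restarted from the top level as in Geyer and Thompson [8]. The closest analysis is that of Huang et al. [9], who combine annealing with weak Poincaré inequalities. In our setting the exceptional mass is a constant at each of many levels, so errors cannot be summed over the levels. The new steps are the barrier theorem and an analysis in which these errors do not accumulate.

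Section 2 proves the barrier theorem and shows that it stops at degree three. Section 3 describes and analyzes the search method. Section 4 gives the lower bound, and Sect. 5 concludes.

## 2 Robust constant and barriers between level components

Let $\mu$ be Lebesgue measure, let $H_c=\{x\in X:f(x)<c\}$, and let clco denote the closed convex hull.

**Definition 2.1** [15] The robust constant at a level $c>c^*$ is $R(f,c)=\mu(H_c)/\mu(\operatorname{clco}H_c)$. We say that $f$ has global robust constant $r\in(0,1]$ if $R(f,c)\ge r$ for all $c>c^*$.

**Example 2.1** Let $f=u-|x|^2$ on $X=\{(x,u):2|x|^2\le u\le2\}$. For $0<c\le1$ the hull of $H_c$ is $\{2|x|^2\le u\le 2c\}$, which has twice the volume of $H_c$. Thus $r=1/2$, although the Hessian has $n-1$ negative eigenvalues.

In Sects. 2 and 3 we assume that $f$ has global robust constant $r$. The function $c\mapsto\mu(H_c)$ is continuous and strictly increasing on $[c^*,\max_Xf]$, so levels can be indexed by volume.

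**Definition 2.2** For $s\ge0$, let $c(s)\le\max_X f$ be the level with $\mu(H_{c(s)})=2^{-s}\mu(X)$. Write $H(s)=H_{c(s)}$ and $K(s)=\operatorname{clco}H(s)$. For a fixed integer $b\ge10$, the *decrement* at depth $s$ is
$$\Delta(s)=c(s)-c(s+b).$$

The letter $C$ denotes positive constants that depend only on $D$ and $b$ and may change from line to line. We use three classical facts.

**(F1)** If a slab has $\theta$ times the width of a convex body in the same direction, it contains at most a fraction $n\theta$ of the volume. Indeed, the volume is at least $1/n$ times the width times the largest cross-section.

**(F2)** (Markov) On an interval of length $\ell$, a polynomial $q$ of degree at most $D$ satisfies $\max|q'|\le2D^2\ell^{-1}\max|q|$.

**(F3)** (Brudnyi and Ganzburg [5]) If $E$ has positive measure in a convex body $K$ and $\deg p\le D$, then $\sup_K|p|\le(4n\mu(K)/\mu(E))^D\sup_E|p|$.

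Applying (F3) with $E=H(s)\setminus H(s+b)$ gives

$$|f-c(s)|\le(8n/r)^D\Delta(s)\quad\text{on }K(s).\tag{2.1}$$

A *needle* in a convex body $K$ is a probability measure $\rho$ with a log-concave density on a segment of $K$. We parametrize the segment as $x_0+tw$ so that the supremum of the density is 1. Then $w\in K-K$, and the $\rho$-measure of a set is at most its length in $t$.

As a function of the distribution function $F$, the density is concave. It is therefore at least $\min(F,1-F)$, and this gives one more fact.

**(F4)** Between the $\beta$-quantile and the $(1-\beta)$-quantile of a needle, the density is at least $\beta$. This interval has length at most $2\ln(1/\beta)$.

**Lemma 2.1** *Let $P$ be the uniform probability on a convex body $K$. Let $E_1,E_2\subset K$ be disjoint Borel sets of positive measure, and let $\phi\ge0$ be a bounded Borel function. There are a needle $\rho$ and a number $\theta\ge1/2$ such that*
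$$\rho(E_i)=\theta P(E_i)\quad(i=1,2),\qquad\int\phi\,d\rho\le2\theta\int\phi\,dP.$$

*Proof* By [10, Theorem 1.2], if $\psi$ is bounded and $\int\psi\,dP=0$, then $P$ is a mixture of needles and point masses on which $\psi$ has integral zero. Take $\psi=1_{E_1}/P(E_1)-1_{E_2}/P(E_2)$.

On each component, the ratios $\rho(E_i)/P(E_i)$ have a common value $\theta$, whose mean over the mixture is 1. The quantity $1+\int\phi\,d\rho/\int\phi\,dP$ has mean at most 2, where $0/0$ is read as 0. Hence it is at most $2\theta$ on some component. This component charges two disjoint sets, so it is a needle. ∎

The next lemma bounds a barrier in terms of function values.

**Lemma 2.2** *Let $K$ and $P$ be as above. Let $E_1,E_2\subset K$ be disjoint Borel sets with $P(E_i)\ge\alpha>0$, and suppose $|f-c|\le\Delta$ on $E_1\cup E_2$. Put*
$$\lambda=C\big(\alpha^{-1}\ln(2/\alpha)\big)^{\lfloor D/2\rfloor},\qquad V=\{x\in K:f(x)\le c+\lambda\Delta\}.$$
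*Then some segment in $V$ joins $E_1$ to $E_2$.*

*Moreover, let $G$ be a $C^1$ function, and let $\phi_0$ be a bounded Borel function with $|\partial_wG|\le\phi_0$ on $K$ for all $w\in K-K$. Then*

$$\inf_{E_2}G-\sup_{E_1}G\le C\alpha^{-2}\int_V\phi_0\,dP.\tag{2.2}$$

*Proof* Apply Lemma 2.1 with $\phi=\phi_01_V$ (with $\phi=0$ for the first assertion). Then $\rho(E_i)\ge\alpha/2$. Let $m_i$ be a median of $\rho$ restricted to $E_i$, and orient the needle so that $m_1\le m_2$. Put $k=\lfloor D/2\rfloor+1$ and $\beta=\alpha/(8k)$.

Cut $E_1\cap(-\infty,m_1]$ into $2k$ consecutive parts of equal mass, which is at least $\beta$. Choose a point in each even-numbered part. This gives $x_1<\dots<x_k$ in $E_1$, with gaps at least $\beta$ and with mass at least $\beta$ to the left of $x_1$. Symmetrically, choose $y_1<\dots<y_k$ in $E_2\cap[m_2,\infty)$. Then $x_k<y_1$, and (F4) gives $y_k-x_1\le2\ln(1/\beta)$.

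Interpolate $f-c$ at these $2k\ge D+1$ nodes. For $t\in[x_k,y_1]$, the Lagrange polynomial of the node $x_i$ has modulus
$$\prod_{l\ne i}\frac{|t-x_l|}{|x_i-x_l|}\ \prod_l\frac{y_l-t}{y_l-x_i}\le\Big(\frac{2\ln(1/\beta)}{\beta}\Big)^{k-1},$$
because every factor of the second product is at most 1. The same bound holds for the nodes $y_i$. Hence $[x_k,y_1]\subset V$.

The density is at least $\beta$ on this segment, so
$$\beta\,(G(y_1)-G(x_k))\le\int\phi\,d\rho\le2\theta\int_V\phi_0\,dP.$$
Since $\theta\le1/\alpha$, (2.2) follows. ∎

A barrier of a few decrements in value could still be enormous in volume, if the decrements at higher levels were very small. The following lemma limits this.

**Lemma 2.3** *For $s\ge0$ and $j\ge C+\ln(1/r)$,*

$$\Delta(s+j)\le\frac Cj\big(c(s)-c(s+j)\big)+Cr^{1-D}j^{D-2}\Delta(s).\tag{2.3}$$

*Proof* Apply Lemma 2.1 in $K(s)$ with
$$E_1=H(s)\setminus H(s+b),\qquad E_2=H(s+j+b),\qquad\phi=1_{H(s+j)}.$$
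The resulting needle satisfies

$$\rho(E_1)\ge\frac r4,\qquad2^{-j-b}\le\frac{\rho(E_2)}{\rho(E_1)}\le2^{1-j-b},\qquad\rho(H(s+j))\le2^{b+1}\rho(E_2).\tag{2.4}$$

Let $q$ be the restriction of $f$ to the needle. Remove mass $\rho(E_2)/4$ from each end. By (F4), the remaining interval $I$ has length at most $Cj$. It retains at least half of the mass of each $E_i$.

Put $F_2=E_2\cap I$. The set $E_1\cap I$ is a union of at most $2D+1$ intervals, so one of them, say $F_1$, has $\rho(F_1)\ge\rho(E_1)/C$. Its length is at least $r/C$, and $|q-c(s)|\le\Delta(s)$ on it. By (F2), $|q^{(k)}|\le Cr^{-k}\Delta(s)$ on $F_1$ for $1\le k\le D$.

Put $\tau=(b+4)/j$ and $\sigma=1-\tau$. For $x\in F_2$ and $y\in F_1$, let $a_k=q^{(k)}(y)(x-y)^k/k!$, so that $|a_k|\le C(j/r)^k\Delta(s)$. Taylor's formula at $y$ gives
$$q(\sigma x+\tau y)=\sigma^Dq(x)+(1-\sigma^D)q(y)+\sum_{k=1}^{D-1}a_k(\sigma^k-\sigma^D).$$
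Write $c'=c(s+j+b)$. Since $q(x)<c'$ and $q(y)<c(s)$,

$$q(\sigma x+\tau y)\le c'+D\tau\,(c(s)-c')+C\tau(j/r)^{D-1}\Delta(s).\tag{2.5}$$

On the other hand, log-concavity and (2.4) give
$$\rho(\sigma F_2+\tau F_1)\ge\rho(F_2)\Big(\frac{\rho(F_1)}{\rho(F_2)}\Big)^{\tau}\ge2^{b+3}C^{-\tau}\rho(E_2)>\rho(H(s+j))$$
once $j$ exceeds a constant. So the left side of (2.5) is at least $c(s+j)$ for some $x$ and $y$. Therefore
$$\Delta(s+j)\le D\tau\big(c(s)-c(s+j)+\Delta(s+j)\big)+C\tau(j/r)^{D-1}\Delta(s).$$
For $j\ge C$ we have $D\tau\le1/2$, and (2.3) follows. ∎

From now on, $\lambda$ is the number in Lemma 2.2 for $\alpha=2^{2-b}r$.

**Theorem 2.1** *Let $f$ have global robust constant $r$. Define an integer $W$ in each of the following cases.*

1. *If $D=2$, let $W=\lceil Cr^{-2}\ln(2/r)\rceil$.*
2. *If $D=3$, let $W=\lceil\exp(Cr^{-3}\ln(2/r))\rceil$.*
3. *If $D$ is arbitrary and, for some $\kappa\ge1$,*
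$$c(s')-c(s'+1)\le\kappa\,\big(c(s)-c(s+1)\big)\quad\text{for all }s'\ge s\ge0,\tag{2.6}$$
*let $W=\lceil C\kappa\,(r^{-1}\ln(2/r))^{\lfloor D/2\rfloor}\rceil$.*

*Then, for every $s\ge W$,*

$$c(s-W)\ge c(s)+(\lambda+2)\Delta(s).\tag{2.7}$$

*Consequently, any two Borel subsets of $H(s)$, each of volume at least $2^{3-b}\mu(H(s))$, are joined by a segment in $H(s-W)$.*

*Proof* In case 3, sum the inequalities $\Delta(s-j)\ge\Delta(s)/\kappa$ over the positive multiples $j$ of $b$ up to $W$. This gives (2.7).

In cases 1 and 2, suppose that (2.7) fails. Then $c(s-j)-c(s)<(\lambda+2)\Delta(s)$ for all $j\le W$. Put $j_1=C(\lambda+\ln(2/r))$, and apply (2.3) at depth $s-j$ for $j_1\le j\le W$. Its first term is at most $\Delta(s)/2$, so
$$\Delta(s-j)\ge C^{-1}r^{D-1}j^{2-D}\Delta(s).$$
Summing over the multiples of $b$ in $[j_1,W]$ yields
$$\sum_jj^{2-D}\le C\lambda r^{1-D}.$$
Here $\lambda\le Cr^{-1}\ln(2/r)$. For $D=2$ the sum grows linearly in $W$, and for $D=3$ it grows logarithmically. The stated values of $W$ give a contradiction.

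For the last assertion, we may assume that the two sets are disjoint. Remove $H(s+b)$ from both and apply Lemma 2.2 in $K(s)$. ∎

For $D\ge4$ the series in this proof converges, and the theorem is false without (2.6).

**Example 2.2** For an integer $J\ge16$, let
$$X=\{(t,u,v,y):\ t,u\in[0,1],\ 1\le v\le J,\ y\in\mathbb R^{J^2},\ |y|\le1+v/J^2\},$$
$$f=u^3v-3u+t^2(13-12t).$$
We claim that the global robust constant is bounded below independently of $J$, while the barrier is unbounded.

After a common normalization, volumes are within absolute factors of those given by the weight $e^v$ in $(t,u,v)$. With $u_v=v^{-1/2}$,
$$f=-2u_v+v(u-u_v)^2(u+2u_v)+t^2(13-12t).$$
The last term lies between $t^2$ and $13t^2$.

*Levels $-2<c\le-1$.* Here $v\le4$ on $H_c$. In this range $f+2$ is comparable to the convex function $(v-1)+(1-u)^2+t^2$. Thus $H_c$ lies between two convex sets, both with volume of order $(c+2)^2$.

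*Levels $c>-1$.* Let $j\ge4$ be the largest $v\le J$ with $-2u_v\le c$. Put $h=c+2u_j+j^{-3/2}$ and
$$w_u=\min\{1,\ j^{-1/4}h^{1/2},\ (h/j)^{1/3}\},\qquad w_t=\min\{1,h^{1/2}\}.$$
Both widths are at least $1/j$.

For $j-2\le v\le j-1$ we have $c+2u_v\ge h$. So $H_c$ contains the points with such $v$, with $0\le u-u_v\le w_u/C$ and with $t\le w_t/C$. Its volume is therefore at least $e^jw_uw_t/C$.

Conversely, put $z=j-v$. Every point of $H_c$ satisfies

$$z\ge0,\qquad|u-u_j|\le C(1+z)w_u,\qquad t\le C(1+z)w_t.\tag{2.8}$$

For $z\ge j/2$ this is trivial. For $z\le j/2$ we have $c+2u_v\le3(1+z)h$ and $|u_v-u_j|\le Czj^{-3/2}$. The middle term of $f$ is at least both $v|u-u_v|^3$ and $2v^{1/2}(u-u_v)^2$, and (2.8) follows. The set (2.8) is convex and has volume at most $Ce^jw_uw_t$. This proves the bound on the robust constant.

*The barrier.* The set $H_{-1/2}$ lies in $\{v\le16\}$ and contains neighborhoods of $(t,u,v)=(0,1,1)$ and $(1,1,1)$. So a fixed fraction of it lies on each side of $t=3/4$. On that hyperplane $f\ge1/4$. The two parts are thus still separated in $H_0$, although $\mu(H_0)/\mu(H_{-1/2})\ge e^J/(CJ^2)$.

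## 3 Applications to random global search

Take $b=10$, normalize $\mu(X)=1$, and let $W$ be given by Theorem 2.1. We may assume $2^W\ge1/r$. For $0<\varepsilon<1$ put
$$m=\lceil n\log_2(D^2/\varepsilon)\rceil+1,\qquad N=2\lceil C_1nm\rceil,\qquad M=C_1n^2m/r,$$
$$\eta=(n2^W)^{-C_1},\qquad T=\lceil(nm2^W)^{C_2}\rceil.$$
Here $C_1$ is large in terms of $D$, and $C_2$ is large in terms of $C_1$ and $D$.

Suppose that level sets $X=A_0\supset\dots\supset A_j$ and $n\times n$ matrices $B_0,\dots,B_j$ have been built. Consider the Markov chain on $\Omega=\{(i,x):0\le i\le j,\ x\in A_i\}$ which, from $(i,x)$, proposes

- $(i+1,x)$ with probability $1/8$;
- $(i-1,x)$ with probability $1/16$;
- $(i,x+\eta B_iu)$ with probability $1/8$, where $u$ is uniform in $[-1,1]^n$.

Otherwise, and whenever the proposal lies outside $\Omega$, it stays where it is. The chain is reversible for the measure $\pi$ that equals $2^i\mu$ on level $i$.

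An *excursion* chooses $t$ uniformly from $\{0,\dots,T\}$. It then runs the chain for $t$ steps from $(0,x)$, with $x$ uniform in $X$. It outputs the final point if the final level is $j$ and level 0 was not visited at times $1,\dots,t$. Otherwise it outputs nothing.

**Algorithm 3.1** Adaptive search by excursions

**s0.** Set $j=0$ and $A_0=X$. Draw $y_0,\dots,y_n$ uniformly from $X$, and let $B_0$ have columns $y_l-y_0$, $1\le l\le n$.

**s1.** Run $N(T+1)$ independent excursions. Let $c_{j+1}$ be the $(N/2)$-th smallest value of $f$ among the outputs, and set $A_{j+1}=H_{c_{j+1}}$.

**s2.** Run $N(T+1)$ further excursions, still on levels $0,\dots,j$. Let $y_0,\dots,y_n$ be the first $n+1$ outputs that lie in $A_{j+1}$, and let $B_{j+1}$ have columns $y_l-y_0$.

**s3.** Increase $j$ by 1. If $j=m$, return $y_0$. Otherwise go to s1.

The algorithm aborts if s1 or s2 produces too few outputs.

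**Remark 3.1** The objective is used only through comparisons of its values. Each new level is calibrated against $X$ itself, because the number of excursions is fixed and the number of outputs is not. This is why errors in the volumes do not compound.

Write $K_i=\operatorname{clco}A_i$. Call stage $j$ *regular* if

$$\tfrac34\le2^i\mu(A_i)\le\tfrac54\quad\text{and}\quad K_i-K_i\subset MB_i[-1,1]^n\qquad\text{for all }i\le j.\tag{3.1}$$

**Theorem 3.1** *Under the hypotheses of Theorem 2.1, let stage $j<m$ be regular. The output of an excursion then has sub-probability density $2^jh/(T+1)$ on $A_j$, where $0\le h\le1$ and the mean of $h$ on $A_j$ is at least $0.98$.*

*Proof* Let $g(z)$ be the probability that the chain started at $z$ avoids level 0 at times $0,\dots,T$. Write $g_i(x)=g(i,x)$, so that $g_0=0$. By reversing paths, the output has the stated density with $h=1-g_j$. It remains to show that $g_j$ has mean at most $0.02$.

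*Step 1: $g$ changes little along moves of the chain.* Let $Q$ be the transition operator killed at level 0. It is self-adjoint, and its spectrum lies in $[0,1]$ because the holding probability exceeds $1/2$. Off level 0 we have $g=Q^T1$. Hence the Dirichlet form of $g$ is
$$\langle1,Q^{2T}(I-Q)1\rangle_\pi\le\frac{\pi(\Omega)}{2T+1}\le\frac{5m}{8T}.$$
Put $\omega=4\sqrt{m/T}$ and $\xi=\eta B_iu$. The Cauchy–Schwarz inequality gives

$$\int_{A_{i+1}}|g_i-g_{i+1}|\,d\mu\le2^{-i}\omega,\tag{3.2}$$

$$\int_{A_i}\mathbb E\big[\,|g_i(x+\xi)-g_i(x)|\,1_{A_i}(x+\xi)\big]\,d\mu(x)\le2^{-i}\omega.\tag{3.3}$$

Summing (3.2), we get

$$\int_{A_k}|g_i-g_k|\,d\mu\le2^{1-i}\omega\qquad(i\le k\le j).\tag{3.4}$$

Let $\underline g_k\le\overline g_k$ be the $0.01$- and $0.99$-quantiles of $g_k$ on $A_k$. Steps 2 and 3 show that

$$\overline g_k-\underline g_k\le\omega':=Cn^2Mr^{-2}\eta^{-1}2^W\omega.\tag{3.5}$$

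For $k\le W+1$ this follows from (3.4) with $i=0$. So assume $i=k-W-1\ge1$. Write $A_k=H(s)$ and $K=K_k$. By (3.1), $A_i\supset H(s-W)$.

*Step 2: moves at level $i$ are accepted along the barrier.* Let $K'$ be the image of $K$ under the homothety of ratio $1-r/(1000n)$ about its centroid $z$. Then $\mu(K\setminus K')\le\mu(A_k)/1000$. By Minkowski's inclusion $K-K\subset(n+1)(K-z)$,
$$K'+\frac r{1000n(n+1)}(K-K)\subset K.$$

Since $\mu(K_i)\le2^{W+2}\mu(K)/r$, fact (F1) gives $K_i-K_i\subset n2^{W+2}r^{-1}(K-K)$. Also $\xi\in\eta n(K_i-K_i)$. Thus, for $x\in K'$,
$$x+\xi/\eta'\in K,\qquad\text{where }\eta'=1000n^3(n+1)2^{W+2}r^{-2}\eta\le1.$$
By (2.1), (F2) and the choice of $\eta$,
$$|f(x+\xi)-f(x)|\le2D^2\eta'(8n/r)^D\Delta(s)\le\Delta(s).$$

Put $V=\{x\in K':f(x)\le c(s)+\lambda\Delta(s)\}$. For $x\in V$, (2.7) shows that $x$ and $x+\xi$ both lie in $A_i$. Extend $g_i$ by zero and let $e(x)=\mathbb E|g_i(x+\xi)-g_i(x)|$. Then (3.3) gives

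$$\int_Ve\,d\mu\le2^{-i}\omega.\tag{3.6}$$

*Step 3: proof of (3.5).* Choose a $C^1$ probability density $\psi$ supported in $[-1,1]^n$, with $\psi\le2^{1-n}$ and $|\partial_l\psi|\le8n2^{-n}$ for each $l$. A normalized product of cutoffs equal to 1 on $[-1+\frac1{2n},1-\frac1{2n}]$ will do. Define
$$G(x)=\int g_i(x+\eta B_iu)\psi(u)\,du.$$
Then $|G-g_i|\le2e$. The derivatives of $\psi$ have integral zero, so (3.1) also gives
$$|\partial_wG|\le8n^2M\eta^{-1}e\qquad(w\in K-K).$$
Since $A_k\cap K'\subset V$, (3.4) and (3.6) imply

$$\int_{A_k\cap K'}|G-g_k|\,d\mu\le2^{2-i}\omega\le C2^W\omega\,\mu(A_k).\tag{3.7}$$

Let $d=\overline g_k-\underline g_k$. We may assume that $d$ exceeds a large constant times $2^W\omega$. From each of the sets $\{g_k\le\underline g_k\}$ and $\{g_k\ge\overline g_k\}$ in $A_k$, remove

- the points outside $K'$;
- the points of $H(s+10)$;
- the points of $K'$ where $|G-g_k|>d/4$.

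Each removal costs at most $\mu(A_k)/1000$, the third by (3.7). The remaining sets $E_1,E_2$ are disjoint, and each fills at least a fraction $2^{-8}r$ of $K'$. On them $|f-c(s)|\le\Delta(s)$, and $\inf_{E_2}G-\sup_{E_1}G\ge d/2$. Lemma 2.2 in $K'$, together with (3.6), now gives (3.5).

*Step 4: comparison of adjacent levels.* By (3.1), $\mu(A_k)\le\frac{10}3\mu(A_{k+1})$. So on more than half of $A_{k+1}$ we have both $g_{k+1}\ge\underline g_{k+1}$ and $g_k\le\overline g_k$. Then (3.2) gives $\underline g_{k+1}\le\overline g_k+6\omega$.

Since $\overline g_0=0$, it follows that $\overline g_j\le m(\omega'+6\omega)$. This is at most $0.01$ by the choice of $T$. As $g_j\le1$, its mean is at most $0.02$. ∎

**Theorem 3.2** *Let $f$ have global robust constant $r$, and assume that $D\le3$ or that (2.6) holds. Given $r$ (and $\kappa$, if (2.6) is used), Algorithm 3.1 returns an $\varepsilon$-solution with probability at least $2/3$. Its cost is at most*
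$$2^{CW}\big(n\log_2(2\Lambda/\varepsilon)\big)^C,$$
*where $W$ is given by Theorem 2.1 and $C$ depends only on $D$.*

*Proof* Assume first that uniform samples from $X$ are available. Condition on a regular stage $j$. By Theorem 3.1, for $H_c\subset A_j$, the number of outputs of s1 that lie in $H_c$ is binomial with mean between
$$N\big(2^j\mu(H_c)-0.025\big)\quad\text{and}\quad N2^j\mu(H_c).$$
Apply Chebyshev's inequality at the two levels where $2^j\mu(H_c)$ equals $3/8$ and $5/8$. With probability at least $1-C/N$, the value $c_{j+1}$ lies between these levels. This is the first condition of (3.1) for $i=j+1$.

In s2 the expected number of outputs in $A_{j+1}$ is then at least $0.35N$. So there are at least $n+1$ of them with probability at least $1-C/N$. The points $y_0,\dots,y_n$ are independent, and their density is at most $2/r$ times the uniform density on $K_{j+1}$.

The maximum of the $l$-th row of $B_{j+1}^{-1}$ on $K_{j+1}-K_{j+1}$ is a ratio of two lengths. The numerator is the width of $K_{j+1}$ normal to the hyperplane through the points other than $y_l$. The denominator is the distance from $y_l$ to that hyperplane. By (F1), the ratio exceeds $M$ with probability at most $4n/(rM)$. Hence the second condition of (3.1) fails with probability at most $4n^2/(rM)$. The same bound applies to $B_0$.

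It follows that all stages up to $m$ are regular with probability at least $3/4$.

Let $x^*$ be a minimizer. By (F2), every point of $x^*+\varepsilon D^{-2}(X-x^*)$ is an $\varepsilon$-solution. This set has volume $(\varepsilon/D^2)^n>\frac542^{-m}\ge\mu(A_m)$. Since $A_m$ is a level set, all its points are $\varepsilon$-solutions, including $y_0$.

The algorithm runs $2mN(T+1)$ excursions, each of at most $T$ steps. A sample within total variation distance $\delta$ of the uniform distribution on $X$ costs a polynomial in $n$, $\log(2\Lambda)$ and $\log(1/\delta)$ [12]. Take $1/\delta$ to be 100 times the number of samples. This changes the success probability by at most $0.01$ and gives the stated cost. ∎

**Remark 3.2** At a regular stage, the law of an output is within total variation distance $0.02$ of the uniform distribution on $A_j$. The method thus carries out the sampling step of PAS approximately, even when $A_j$ is disconnected.

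## 4 A lower bound on the computational cost

We now construct test problems on which the cost of every method is exponential in $1/r$. The argument hides a spherical cap, as in the oracle lower bounds of [4]. The additional work is to control the robust constant at all levels. Constants in this section are absolute.

**Theorem 4.1** *There are $r_0,\varepsilon_0,\delta_0>0$ with the following property. Let $r\le r_0$ and $n\ge1/r$. There are a concave quadratic $f$ and a family of convex bodies in $\mathbb R^n$, with common inner and outer balls of ratio $\Lambda\le C\sqrt n$, such that:*

1. *$f$ has global robust constant $r$ on every body of the family;*
2. *any randomized algorithm that finds an $\varepsilon_0$-solution with probability at least $2/3$ on every body needs at least $e^{\delta_0/r}$ membership queries in the worst case, even if it knows $f$.*

*Proof* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$. For a unit vector $v\in\mathbb R^k$, write $x=av+y$ with $y\perp v$, and put
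$$e_0=|x|^2,\qquad e_1=2|x-v|^2-1,\qquad e_v=(1-\chi(a))e_0+\chi(a)e_1.$$
There is an absolute constant $\gamma>0$ such that $e_v+\gamma|x|^2$ is convex on $\{|x|\le2\}$. With $U=4\gamma+20$, define
$$X_v=\{(x,u):|x|\le2,\ e_v(x)+\gamma|x|^2\le u\le U\},\qquad f=u-\gamma|x|^2.$$
The minimum of $f$ is $-1$, attained at $x=v$. Every $X_v$ contains the unit ball about $(0,U-\frac32)$ and has bounded diameter.

*The robust constant.* Let $V_k$ be the volume of the unit ball of $\mathbb R^k$, and let $F_i=\{(x,u):e_i(x)\le f<c\}$ for $i=0,1$. Then $H_c\subset F_0\cup F_1$. The set $F_i$ projects onto a ball of radius $\sigma_i$, where $\sigma_0^2=\max(c,0)$ and $\sigma_1^2=(c+1)/2$. Put $\sigma=\max(\sigma_0,\sigma_1)$.

For $-1<c\le1$ we have $\sigma=\sigma_1$, and $H_c$ contains the half of $F_1$ with $a\ge1$. For $1\le c\le4$ we have $\sigma=\sigma_0$, and $H_c$ contains the half of $F_0$ with $a\le0$. In both cases

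$$\mu(H_c)\ge\frac{V_k\sigma^{k+2}}{k+2}.\tag{4.1}$$

We bound the hull in three ranges.

- Let $-1<c<0$. Then $F_0$ is empty, and $F_1$ lies in the convex set
$$\{|x-v|\le\sigma,\ \ |u-c-\gamma(2a-1)|\le C\sigma^2\},$$
whose volume is at most $CV_k\sigma^{k+2}$.

- Let $0\le c\le4$, so that $\frac12\le\sigma^2\le4$. Put $d=(\sigma^2-|y|^2)^{1/2}$. On $F_i$ we have $|a-i|\le d$ and $0\le c-f\le2d^2$. Moreover
$$u-c-\gamma\sigma^2-\gamma a=(f-c)+\gamma(a^2-a)-\gamma d^2.$$
Thus $F_0\cup F_1$ lies in the convex set
$$\{|a|\le3,\ \ |y|\le\sigma,\ \ |u-c-\gamma\sigma^2-\gamma a|\le Cd\},$$
whose volume is at most $CV_k\sigma^k$.

- Let $c\ge4$. Then $H_c\supset H_4$, and $\mu(X_v)\le CV_k2^k$.

Together with (4.1), these bounds give $R(f,c)\ge1/(C_3k)$ at every level, for some $C_3\ge2$. Take $k=\lfloor1/(C_3r)\rfloor$ and multiply $X_v$ by the cube $[-1,1]^{n-k-1}$. This leaves the robust constants unchanged and proves the first assertion.

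*The number of queries.* Put $\varepsilon_0=1/(2U+2)$. An $\varepsilon_0$-solution has $f\le-1/2$, and hence $\langle x,v\rangle>1/3$.

Let $X_*$ be the body defined with $e_0$ in place of $e_v$. The oracles of $X_v$ and $X_*$ agree except possibly at points with $|x|\le2$ and $\langle x,v\rangle>1/3$. For fixed $x$ and uniformly random $v$, this event has probability at most $e^{-k/72}$, by the standard bound for spherical caps.

Fix the random choices of an algorithm that makes at most $q$ queries, and run it on $X_*$. It can succeed on $X_v$ only if the event occurs at one of these queries or at its output. Therefore $(q+1)e^{-k/72}\ge2/3$, which proves the second assertion. ∎

## 5 Conclusions

A fixed global robust constant makes quadratic and cubic programs over well-bounded convex bodies solvable in randomized polynomial time. The reason is geometric: two large parts of a level set are joined by a segment inside a level set whose volume is larger only by a factor independent of the dimension.

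For quadratics, the factor in the cost that depends on $r$ lies between $\exp(\Omega(1/r))$ and $\exp(O(r^{-2}\log(2/r)))$, the lower bound holding for small $r$ and $n\ge1/r$. Polynomial time is therefore possible when $r^{-2}\log(2/r)=O(\log n)$, and impossible in the oracle model when $r=o(1/\log n)$. We have not closed the gap between the two exponents.

In degree four or more, our guarantee requires (2.6). Example 2.2 shows that the barrier theorem fails without it, but the example is not a lower bound for all algorithms. Whether another method solves quartic programs with a fixed robust constant in polynomial time remains open.
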